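# A First-Order Barrier for Kernel Methods in Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that ignores covariate shift fits a score to labeled source data and applies it unchanged to the target domain. For the controlled discovery rate criterion this strategy is known to succeed whenever the score is uniformly accurate. We ask whether kernel methods can supply such a score at the optimal rate. Suppose the source marginal dominates half the uniform distribution on $[0,1]^d$ and the posterior has Hölder smoothness $\beta$. Then about $\epsilon^{-(2+d/\beta)}$ examples suffice for error $\epsilon$ on every target. We prove that for $d/(d-3)<\beta<(d-1)/2$, kernel ridge regression and kernel logistic regression miss this rate by a polynomial factor, for *every* kernel. The kernel may be discontinuous, may depend on the sample size, and may be selected by an oracle from a list of subpolynomial length. In this range these methods need at least of order $\epsilon^{-(d-1-2\beta(\beta-1))}$ examples. In high dimension, therefore, derivatives beyond the first leave the leading term of the exponent unchanged. In contrast, suitable kernels attain the optimal rate when $\beta\le1$ and when $\beta>d/2$.

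## 1 Introduction

In domain adaptation, a classifier is trained on one distribution, the source, and evaluated on another, the target. The most convenient approach is to disregard the difference and run a standard learning algorithm on the source sample. Scott (2019) gave a general justification for doing so. He showed that the controlled discovery rate (CDR) criterion is immune to covariate shift combined with monotone drift of the posterior, so that it is enough to estimate the source posterior and threshold the estimate using unlabeled target data.

That paper contains two guarantees of different strength. The first applies to any estimator that is accurate in the sup norm, and relates the marginals only through the inclusion of their supports. The second applies to kernel logistic regression (KLR), the more practical algorithm, but assumes a bounded density ratio and gives no rate. The sup-norm behavior of KLR was left open. One might expect that a well-chosen kernel removes the discrepancy, since kernel methods attain the classical nonparametric rates when there is no shift.

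We show that, over a wide range of smoothness, no choice of kernel attains the optimal rate. The cause is not a shortage of data near the target, because at least half of our source distribution is uniform. The damage is done by the remaining examples, and an estimator that discards surplus examples is optimal.

### 1.1 Notation

The feature space is $\mathcal X=[0,1]^d$, with uniform distribution $\mathrm{Leb}$, and labels lie in $\{0,1\}$. The source $P$ has marginal $P_X$ and posterior $\eta_P(x)=P(Y=1\mid X=x)$. The target $Q$ has marginal $Q_X$ and posterior $\eta_Q$.

For $\beta>0$ let $q=\lceil\beta\rceil$. The norm $\|f\|_{C^\beta}$ is the maximum of the sup norms of the derivatives of order less than $q$, and of the Hölder constants, with exponent $\beta-q+1$, of the derivatives of order $q-1$. The letters $c,C$ denote positive constants that depend only on $d$ and $\beta$ and may change from line to line.

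### 1.2 Objective

The learner observes $(X_1,Y_1),\dots,(X_m,Y_m)\overset{iid}{\sim}P$ and returns an estimate $\widehat\eta$ of $\eta_P$. We measure its quality by the target error $\|\widehat\eta-\eta_P\|_{L^1(Q_X)}$, by the sup-norm error, and by the regret of the resulting CDR classifier. Our aim is to compare the best rate available to kernel methods with the best rate available to any method. The lower bounds use pure covariate shift, $\eta_Q=\eta_P$, so they also apply to models that allow posterior drift.

### 1.3 Contributions

The main result, Theorem 1, is a finite-sample lower bound that holds for all kernels. To our knowledge, it is the first result showing that quadratic regularization, however designed, is polynomially suboptimal under covariate shift on a Hölder class. Combined with the elementary upper bounds of Proposition 3, it gives the following sample complexities for target error $\epsilon$, up to logarithms.

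| Smoothness | Best estimator | Ridge regression with the best kernel |
|---|---|---|
| $\beta\le1$ | $\epsilon^{-(2+d/\beta)}$ | $\epsilon^{-(2+d/\beta)}$ |
| $\frac d{d-3}<\beta<\frac{d-1}2$ | $\epsilon^{-(2+d/\beta)}$ | between $\epsilon^{-(2+\gamma)}$ and $\epsilon^{-(2+d)}$ |
| $\beta>d/2$ | $\epsilon^{-(2+d/\beta)}$ | $\epsilon^{-(2+d/\beta)}$ |

Here $\gamma>d/\beta$ is explicit, and $\gamma\ge d-3-2\beta(\beta-1)$. Theorem 4 carries the lower bound over to the CDR criterion, which depends only on the ordering of the scores.

### 1.4 Outline

Section 2 defines the methods under study and explains the obstruction. Section 3 reviews related work. Section 4 states the bounds for estimation, and Section 5 treats the CDR criterion. Section 6 concludes, and the appendix contains the proofs.

## 2 Kernel Machines

Let $k$ be a bounded, measurable, positive semidefinite kernel on $\mathcal X$ whose reproducing kernel Hilbert space (RKHS) $\mathcal H$ is separable. Let $\Psi(v)$ be either $v^2/2$ or $\log(1+e^v)$, and put $\sigma=\Psi'$. The *kernel machine* $(k,\Psi)$ outputs $\widehat\eta=\sigma(\widehat f)$, where
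$$
\widehat f=\arg\min_{u\in\mathcal H}\ \frac12\|u\|_{\mathcal H}^2+\frac1m\sum_{i=1}^m\big[\Psi(u(X_i))-Y_iu(X_i)\big].\tag{1}
$$
The two choices of $\Psi$ give kernel ridge regression (KRR) and KLR. The regularization parameter is absorbed into $k$, which may depend arbitrarily on $m$, $d$ and $\beta$. The definition covers Gaussian and Matérn kernels of any bandwidth, neural tangent kernels, and ridge regression on any fixed finite set of bounded features, including wavelets and piecewise polynomials.

We call a KLR output *saturated* if it takes a value outside $[1/10,9/10]$. All other outputs, including every KRR output, are *unsaturated*. Our posteriors take values in $[1/4,3/4]$, so a saturated output has sup-norm error greater than $0.15$.

The obstruction has two parts. If $\mathcal H$ contains very narrow peaks of small norm, then a small cluster of examples at one point controls the prediction there, and label noise makes that prediction inaccurate.

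If it does not, we place source mass on a slightly corrugated hypersurface. A Hölder function can vanish on this surface and still cross it with a definite slope. A function of moderate norm in $\mathcal H$ cannot: it is unable to follow the corrugation, so its values on the surface determine its average slope across it. The key estimate, Lemma 6, shows that this constraint extends over a slab much thicker than the corrugation. The fitted function therefore fails to respond to the true slope throughout the slab.

## 3 Related Work

**Immunity and the CDR criterion**: The question comes from Scott (2019), whose Theorems 4 and 5 are the two guarantees described above. Our results are compatible with both. They show that immunity of a criterion does not make a standard algorithm rate-optimal for it.

**Nonparametric covariate shift**: Optimal rates without importance weighting are known for nearest neighbors (Kpotufe and Martinet, 2021), local averaging (Pathak et al., 2022), and univariate Lipschitz least squares (Schmidt-Hieber and Zamolodtchikov, 2024). Clemens-Sewall and O'Reilly (2026) analyze random partition ensembles. These works assume smoothness at most one. Every pair of marginals considered here has transfer exponent at most $d$ in the sense of Kpotufe and Martinet.

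**Kernel methods under covariate shift**: Ma et al. (2023) prove that unweighted KRR is minimax optimal when the regression function lies in the RKHS and the density ratio is bounded. Weill and Wang (2026) study adaptation to the target for kernel generalized linear models. Fischer and Steinwart (2020) obtain sup-norm rates under conditions linking the kernel, the regression function and $P_X$.

Closest in message are Gogolashvili et al. (2023), who show that misspecified KRR converges to a projection determined by the source, and Amortila et al. (2024), who show that least squares can amplify misspecification under shift. These results concern a given model class, and leave open whether a better one would remove the difficulty. Theorem 1 quantifies over all kernels.

**Lower bounds for all kernels**: Such bounds are commonly deduced from lower bounds for all estimators that are linear in the labels (Donoho and Johnstone, 1998; Hayakawa and Suzuki, 2020). That route is unavailable here, since the optimal estimator of Proposition 3(a) is linear in the labels.

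**Stability of kernel interpolation**: Convergence outside the RKHS has been studied through Lebesgue constants (Vazquez and Bect, 2010; Hangelbroek et al., 2010; Ehring et al., 2025). These papers treat a fixed kernel and noiseless data, and the bounds on Lebesgue constants in the last two require quasi-uniform designs.

**Tools**: We use the classical fact that the Radon transform gains $(d-1)/2$ derivatives in mean square (Natterer, 1986), and an operator Bernstein inequality (Tropp, 2015; Minsker, 2017). Choosing a measure to control the largest leverage is an idea from optimal design (Kiefer and Wolfowitz, 1960).

## 4 Estimating the Posterior

### 4.1 Distributional Assumptions

Let $\mathcal P_\beta$ be the set of sources satisfying the following two conditions.

**(D)** $P_X\ge\frac12\mathrm{Leb}$.

**(H)** $\|\eta_P\|_{C^\beta}\le1$ and $\frac14\le\eta_P\le\frac34$.

The target marginal is arbitrary. By **(D)**, its support is contained in that of $P_X$. The lower bound concerns the following range of smoothness.

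**(S)** $d\ge6$ and $\dfrac d{d-3}<\beta<\dfrac{d-1}2$.

Define
$$
D_1=\frac{d(d-1)}{2\beta},\qquad D_2=\beta(d-3)-d,\qquad \gamma=\frac{(d-3)D_1}{D_1+D_2}.
$$
Condition **(S)** gives $D_1>d$ and $D_2>0$. Consequently
$$
\gamma-\frac d\beta=\frac{(D_1-d)D_2}{\beta(D_1+D_2)}>0,\qquad
\gamma\ge(d-3)\Big(1-\frac{D_2}{D_1}\Big)\ge d-3-2\beta(\beta-1),\tag{2}
$$
where the last step uses $D_2\le(\beta-1)d$.

### 4.2 A lower bound for all kernels

**Theorem 1.** *Assume* **(S)**. *There is a constant $C$ with the following property. For every $M\ge1$, every $m\ge(2M)^C$, and every list of $M$ kernel machines, there exist $P\in\mathcal P_\beta$ and a target marginal $Q_X$ such that, with probability at least $1/2$, every unsaturated output $\widehat\eta$ of a machine on the list satisfies*
$$
\|\widehat\eta-\eta_P\|_{L^1(Q_X)}>(2M)^{-C}\,m^{-1/(2+\gamma)}.
$$

The target is fixed before the sample is drawn, and all $M$ machines fail on the same event. The bound therefore survives any rule for choosing among them, including cross-validation on target labels. When $M=m^{o(1)}$, as for the usual logarithmic grids of bandwidths and regularization parameters, the exponent is unchanged.

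Since a saturated output has large sup-norm error, the proviso disappears in that norm.

**Corollary 2.** *Assume* **(S)**. *For any sequence of KRR or KLR machines and all large $m$,*
$$
\sup_{P\in\mathcal P_\beta}P^m\Big(\|\widehat\eta-\eta_P\|_\infty>c\,m^{-1/(2+\gamma)}\Big)\ge\frac12 .
$$

### 4.3 Upper bounds

The optimal rate without shift is $m^{-\beta/(2\beta+d)}$ (Stone, 1982). The next result shows that it remains attainable on $\mathcal P_\beta$ for every target. Parts (a) and (b) use standard constructions.

**Proposition 3.** *The following hold for $m\ge C$, uniformly over $P\in\mathcal P_\beta$.*

*(a) For every $\beta>0$, there is an estimator, linear in the labels, such that $\|\widehat\eta-\eta_P\|_\infty\le C(\log m/m)^{\beta/(2\beta+d)}$ with probability at least $1-2/m$.*

*(b) There is a kernel for which KRR and KLR satisfy the bound in (a) with $\min\{\beta,1\}$ in place of $\beta$.*

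*(c) If $\beta>d/2$, there is a kernel such that, for every $Q_X$ and $\tau>0$, KRR satisfies $\|\widehat\eta-\eta_P\|_{L^1(Q_X)}\le C\tau^{-1}m^{-\beta/(2\beta+d)}$ with probability at least $1-\tau-1/m$.*

For fixed $\beta>1$ and growing $d$, the best sample-complexity exponent of kernel machines is thus $d+O(1)$, while the optimal exponent is $d/\beta+2$. This is the sense in which the barrier is of first order. For example, when $\beta=2$ and $d\ge7$, kernel machines need at least of order $\epsilon^{-(d-5)}$ examples, whereas about $\epsilon^{-(d/2+2)}$ suffice. For $d\ge7$, the results decide whether some kernel makes KRR rate-optimal for every integer $\beta$ except $\lfloor d/2\rfloor$.

## 5 Consequences for the CDR Criterion

A classifier is a function $g:\mathcal X\to[0,1]$, and its power is $B_Q(g)=\mathbb E_Q[g(X)\mid Y=1]$. The CDR criterion maximizes power subject to $\int g\,dQ_X\le\alpha$. An optimal classifier $g^*$ thresholds $\eta_Q$.

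We take $\alpha=1/2$ and give the learner exact knowledge of $Q_X$. Let $\widehat g$ threshold $\widehat\eta$, randomizing equally on ties, so that $\int\widehat g\,dQ_X=1/2$. Define
$$
\mathrm{Reg}(\widehat\eta)=\sup_{Q:\ \eta_Q=\eta_P}\big[B_Q(g^*)-B_Q(\widehat g)\big].
$$
This measures how well one trained score serves all targets. Unlike in Theorem 1, the worst target may here depend on the sample.

Since $\int\widehat\eta\,(g^*-\widehat g)\,dQ_X\le0$ and $Q(Y=1)\ge1/4$, we have $\mathrm{Reg}(\widehat\eta)\le4\|\widehat\eta-\eta_P\|_\infty$. There is no converse inequality, because an inaccurate score can still order points correctly. The next theorem shows that this does not help a kernel machine that is accurate on its own source.

**Theorem 4.** *In the setting of Theorem 1, with a larger constant $C$, there exists $P\in\mathcal P_\beta$ such that, with probability at least $1/2$, every unsaturated output of a machine on the list satisfies*
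$$
\|\widehat\eta-\eta_P\|_{L^1(P_X)}+\mathrm{Reg}(\widehat\eta)\ge(2M)^{-C}\,m^{-1/(2+\gamma)}.
$$

For the estimator of Proposition 3(a), the left side is at most $C(\log m/m)^{\beta/(2\beta+d)}$ with high probability. By (2), this is polynomially smaller.

## 6 Conclusions

Over a wide range of smoothness, a kernel machine that ignores covariate shift cannot attain the optimal rate, even when the source covers the whole feature space. Attaining it requires something beyond (1) with a prespecified kernel, such as thinning the source sample.

Several questions remain. We have not determined the exact exponent for kernel machines under **(S)**. The windows $1<\beta\le d/(d-3)$ and $(d-1)/2\le\beta\le d/2$ are open, and for $d\le5$ so is the range $1<\beta\le d/2$. Theorems 1 and 4 say nothing about saturated KLR outputs. Finally, the lower bounds do not cover kernels constructed freely from the data.

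## Appendix A. Proofs

### A.1 Preliminaries

We first record how a kernel machine responds to a change of labels.

**Lemma 5.** *Let $\widehat f$ and $\widehat f'$ solve (1) for the same features, with labels $Y_i$ and $Y_i'$ respectively. Put $v=\widehat f'-\widehat f$. There are $c_i\in(0,1]$ such that, for all $u\in\mathcal H$,*
$$
\langle v,u\rangle_{\mathcal H}+\frac1m\sum_ic_i\,v(X_i)u(X_i)=\frac1m\sum_i(Y_i'-Y_i)\,u(X_i).\tag{3}
$$
*If both outputs are unsaturated, then $c_i\ge9/100$ for all $i$.*

*Proof.* Subtract the two first-order optimality conditions and apply the mean value theorem to $\sigma$. We have $\sigma'=1$ for KRR and $\sigma'=\sigma(1-\sigma)$ for KLR. ∎

We use the following form of the intrinsic-dimension Bernstein inequality (Tropp, 2015, Theorem 7.3.1; see Minsker, 2017, for Hilbert spaces). Let $W_i$ be iid in a separable Hilbert space, with $\|W_i\|^2\le K$, $K\ge1$, and $\Sigma:=\mathbb E[W_i\otimes W_i]\preceq I$. Then
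$$
\Pr\Big(\Big\|\frac1m\sum_iW_i\otimes W_i-\Sigma\Big\|_{\rm op}>\frac14\Big)\le CK e^{-m/(CK)}.\tag{4}
$$
To obtain this form, bound the variance of a summand by $K(\Sigma+e\otimes e)$ for a unit vector $e$. This operator has norm in $[K,2K]$ and trace at most $K(K+1)$.

### A.2 Corrugated surfaces

Fix $d\ge3$, a ball $B$ with center $x_0$ and radius $r$, and lengths $0<\delta\le\ell$ and $0<\omega\le r$.

Choose a uniformly random orthonormal frame and an independent offset $t_0$, uniform on $[-r/4,r/4]$. We write $(y,t)\in\mathbb R^{d-1}\times\mathbb R$ for the point $x$ such that $x-x_0$ has coordinates $(y,t_0+t)$ in this frame.

Let $\chi_0$ be a smooth function supported in $[-1,1]^{d-1}$ and equal to $1$ on $[-\frac12,\frac12]^{d-1}$. With independent variables $U_n$ uniform on $[0,1]$, set
$$
\psi(y)=\sin\Big(2\pi\sum_{n\in\mathbb Z^{d-1}}U_n\,\chi_0(y/\omega-n)\Big).
$$
This random function has three properties.

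- Its derivatives of order $i$ are bounded by $C_i\omega^{-i}$.
- The values $\psi(y)$ and $\psi(y')$ are independent when $\|y-y'\|_\infty>2\omega$.
- For every $y$, the value $\psi(y)$ has the law of $Z=\sin(2\pi U)$, with $U$ uniform on $[0,1]$. Indeed, some $U_n$ has coefficient exactly $1$, so the sum is uniform modulo $1$.

Since $Z$ has infinite support, there is a polynomial $p$ with $\mathbb E[p(Z)Z^i]=\mathbf 1\{i=1\}$ for $0\le i\le d$. For a bounded measurable function $\Phi$ vanishing outside $B$, define
$$
\Lambda_h\Phi=\frac1{h\,r^{d-1}}\,\mathbb E_Z\Big[p(Z)\int\Phi(y,hZ)\,dy\Big],\qquad
\Lambda^\psi\Phi=\frac1{\delta\,r^{d-1}}\int p(\psi(y))\,\Phi(y,\delta\psi(y))\,dy .
$$
The first functional is an average slope across a slab of half-width $h$. The second uses only values on the surface $t=\delta\psi(y)$.

**Lemma 6.** *Let $\Phi$ be a fixed measurable function with values in a separable Hilbert space, vanishing outside $B$ and satisfying $\|\Phi(x)\|^2\le K$. Then*
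$$
\mathbb E\,\|\Lambda^\psi\Phi-\Lambda_\ell\Phi\|^2\le CK\,r^{1-d}\Big(\ell^{d-3}+\frac{\omega^{d-1}}{\delta^2}\Big).
$$

No smoothness of $\Phi$ is assumed. This is what allows Theorem 1 to cover arbitrary kernels.

*Proof.* Given the frame and the offset, $\Lambda^\psi\Phi$ has mean $\Lambda_\delta\Phi$. Write its variance as a double integral of covariances. Only pairs with $|y|,|y'|\le r$ and $\|y-y'\|_\infty\le2\omega$ contribute, and these have measure at most $C(r\omega)^{d-1}$. The variance is therefore at most $CKr^{1-d}\omega^{d-1}/\delta^2$.

It remains to compare $\Lambda_\delta\Phi$ with $\Lambda_\ell\Phi$. Translate so that $x_0=0$, and let $\theta$ be the last vector of the frame. Regard $\Lambda_h\Phi$ as a function of $t_0\in\mathbb R$. Its Fourier transform is $r^{1-d}a_h(z)\widehat\Phi(z\theta)$, where
$$
a_h(z)=h^{-1}\,\mathbb E\big[p(Z)e^{\mathrm izhZ}\big].
$$
The moment conditions on $p$ and Taylor's theorem give
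$$
|a_h(z)-\mathrm iz|\le C|z|\min\{1,|zh|^d\}\le C|z|\,|zh|^{(d-3)/2}.
$$
Since $\delta\le\ell$, it follows that $|a_\ell(z)-a_\delta(z)|^2\le C\ell^{d-3}|z|^{d-1}$.

The density of $t_0$ is at most $2/r$. Apply Plancherel's theorem in $t_0$, pass from polar to Cartesian coordinates, and apply Plancherel's theorem in $\mathbb R^d$:
$$
\begin{aligned}
\mathbb E\,\|\Lambda_\ell\Phi-\Lambda_\delta\Phi\|^2
&\le Cr^{1-2d}\ell^{d-3}\int_{S^{d-1}}\int_{\mathbb R}|z|^{d-1}\|\widehat\Phi(z\theta)\|^2\,dz\,d\theta\\
&\le Cr^{1-2d}\ell^{d-3}\int\|\Phi(x)\|^2\,dx\ \le\ CKr^{1-d}\ell^{d-3}.\qquad∎
\end{aligned}
$$

### A.3 Proof of Theorem 1

**Step 1: parameters.** Let $R=(2M)^{C_1}$, where $C_1$ is a sufficiently large constant. We write $a\lesssim b$ if $a\le(2M)^Cb$ for a constant $C$ that does not depend on $C_1$.

Define $\xi$ by $m=R^{-d}\xi^{-2-\gamma}$. Put $\rho=(d-3)/(D_1+D_2)$, and set
$$
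\epsilon=\xi/R,\qquad N=m\xi^2=R^{-d}\xi^{-\gamma},\qquad r=\xi^\rho,\qquad A=r^{\beta-1},
$$
$$
\ell=\xi/A,\qquad \delta=R\,r^{1+d/2},\qquad \omega=(A\delta)^{1/\beta}=R^{1/\beta}r^{1+d/(2\beta)}.
$$
We will show that the errors exceed $\epsilon=R^{-1-d/(2+\gamma)}m^{-1/(2+\gamma)}$.

From $\gamma=\rho D_1=d-3-\rho D_2$ we obtain
$$
Nr^3\ell^{d-3}=R^{-d}\le R^{-2},\qquad
Nr^3\omega^{d-1}\delta^{-2}=R^{-d-2+(d-1)/\beta}\le R^{-2}.\tag{5}
$$
By **(S)**,
$$
\rho\beta=\frac{D_2+d}{D_2+D_1}<1,\qquad
\rho\Big(\beta+\frac d2\Big)=\frac{D_2+\beta D_1}{D_2+D_1}>1,\qquad \gamma>\rho d .
$$
Hence each of the quantities
$$
\xi,\qquad r,\qquad \ell/r=\xi/r^\beta,\qquad \delta/\ell,\qquad \omega/r,\qquad 1/(Nr^d)\tag{6}
$$
is a fixed power of $R$ times a positive power of $\xi$. The hypothesis $m\ge(2M)^C$, with $C$ chosen after $C_1$, makes all of them at most $R^{-2}$.

**Step 2: two kinds of machine.** For a probability measure $\mu'$, the norm $(\|u\|_{\mathcal H}^2+\int u^2d\mu')^{1/2}$ is equivalent to $\|u\|_{\mathcal H}$. Let $k^{\mu'}$ be its reproducing kernel, so that
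$$
k^{\mu'}(x,x)=\sup_{u\ne0}\frac{u(x)^2}{\|u\|_{\mathcal H}^2+\int u^2\,d\mu'}.
$$
Call machine $j$ *tight* if there is a probability measure $\mu_j$ with $\sup_xk_j^{\mu_j}(x,x)\le N$. Otherwise call it *loose*, and set $\mu_j=\mathrm{Leb}$.

Let $\mu_0$ be an arbitrary probability measure. This freedom is needed only for Theorem 4. Put
$$
\mu=\frac23\mathrm{Leb}+\frac16\mu_0+\frac1{6M}\sum_{j=1}^M\mu_j .
$$
Every tight machine satisfies $k_j^\mu(x,x)\le6MN$ for all $x$. By averaging over centers, choose $x_0\in[\frac14,\frac34]^d$ so that the ball $2B$ of radius $2r$ about $x_0$ has $\mu(2B)\le Cr^d$. Let $B$ be the concentric ball of radius $r$.

**Step 3: the surface.** For a tight machine, write $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$ for the norm and inner product associated with $k_j^\mu$. Let $\Phi_j(x)=\mathbf 1_B(x)k_j^\mu(x,\cdot)$. This function does not depend on the random surface.

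By Lemma 6, Markov's inequality and (5), there is a realization of the frame, $t_0$ and $\psi$ such that, for every tight machine,
$$
r^{1+d/2}\,\|\Lambda^\psi\Phi_j-\Lambda_\ell\Phi_j\|_\mu\lesssim1/R.\tag{7}
$$
Fix this realization from now on. With $y$ uniform on $\{|y|\le r\}$ and $Z$ independent of $y$, let $\nu$ be the law of $(y,\delta\psi(y))$ and let $\nu'$ be the law of $(y,\ell Z)$. Both are supported in $2B\subset\mathcal X$.

**Step 4: the distributions.** For a loose machine, put $k'=k_j^{(\mu+\nu)/2}$. Choose $x_j$ so that $k'(x_j,x_j)$ exceeds both $N$ and $\frac12\sup_xk'(x,x)$. The function $b_j=k'(x_j,\cdot)/k'(x_j,x_j)$ then satisfies
$$
b_j(x_j)=1,\qquad \|b_j\|_\infty^2\le2,\qquad \|b_j\|_{\mathcal H}^2+\tfrac12\int b_j^2\,d(\mu+\nu)\le1/N.\tag{8}
$$
For a tight machine choose $x_j$ arbitrarily. Writing $[x]$ for the point mass at $x$, define
$$
P_X=\Big(\frac78-\frac MN\Big)\mu+\frac18\nu+\frac1N\sum_{j=1}^M[x_j],\qquad
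Q_X=\frac12\nu'+\frac1{2M}\sum_{j=1}^M[x_j].
$$
By (6), the weight of $\mu$ is at least $3/4$, so **(D)** holds.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on the unit ball and supported in the ball of radius $2$. Set
$$
f(x)=c_0A\,\big(t-\delta\psi(y)\big)\,\chi\big((x-x_0)/r\big).
$$
The term involving $t$ has derivatives of order $i$ bounded by $C_ic_0r^{\beta-i}$. Since $A\delta=\omega^\beta$ and $\omega\le r$, the other term has derivatives bounded by $C_ic_0\omega^{\beta-i}$. Thus, for a small constant $c_0$,
$$
\|f\|_{C^\beta}\le\tfrac18,\qquad |f|\le r^\beta\mathbf 1_{2B},\qquad f=0\ \text{ on }\operatorname{supp}\nu,\qquad |f|\le\xi\ \text{ on }\operatorname{supp}\nu'.\tag{9}
$$

Let $\eta_0$ be any function with $\|\eta_0-\frac12\|_{C^\beta}\le\frac18$ that equals $\frac12$ on $2B$. For the present theorem, $\eta_0\equiv\frac12$ will do. For the $4M$ *levels* $s\in\{1/(4M),2/(4M),\dots,1\}$, let $\eta_s=\eta_0+sf$. Each $\eta_s$ satisfies **(H)**.

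We couple the corresponding samples. They share the features $X_i\sim P_X$, and the labels are $Y_i^s=\mathbf 1\{V_i\le\eta_s(X_i)\}$, with $V_i$ independent and uniform on $[0,1]$. We also record which mixture component produced each $X_i$.

Say that a machine *succeeds at level $s$* if its output on the labels $Y^s$ is unsaturated and within $\epsilon$ of $\eta_s$ in $L^1(Q_X)$. Put $\tau=1/(64M^3)$.

**Step 5: a loose machine succeeds at a given level with probability at most $\tau$.** Let $J$ be the number of examples drawn from the component $[x_j]$. It is binomial with mean $m/N=\xi^{-2}$. By (8), Markov's inequality and a Chernoff bound, with probability at least $1-\tau/2$,
$$
J\ge\frac{\xi^{-2}}2,\qquad \|b_j\|_{\mathcal H}^2+\frac1m\sum_ib_j(X_i)^2\lesssim\frac1N.\tag{10}
$$
Condition on features and components satisfying (10), and on all labels except those of these $J$ examples. Then $\widehat f$ is a function of the sum $S$ of their labels. This sum is binomial with success probability in $[\frac14,\frac34]$, so each of its values has probability at most $CJ^{-1/2}\le C\xi$.

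Compare two values $S<S'$, and let $v$ be the difference of the corresponding solutions. Write $\mathcal B(v,u)$ for the positive definite form on the left of (3). Then $\mathcal B(v,u)=(S'-S)u(x_j)/m$ for all $u$. The inequality $\mathcal B(v,b_j)^2\le\mathcal B(v,v)\,\mathcal B(b_j,b_j)$ and (10) give
$$
v(x_j)\ge\frac{S'-S}{m\,\mathcal B(b_j,b_j)}\gtrsim(S'-S)\,\xi^2 .
$$

Success requires $|\widehat\eta(x_j)-\eta_s(x_j)|\le2M\epsilon$. This confines $\widehat f(x_j)$ to a fixed interval of length $\lesssim\epsilon$. The number of values of $S$ compatible with success is therefore $\lesssim1+\epsilon/\xi^2$, and the conditional probability of success is $\lesssim\xi+1/R$. This is at most $\tau/2$ when $C_1$ is large.

**Step 6: a tight machine succeeds at both of two given levels $s\ne s'$ with probability at most $\tau$.** We drop the index $j$. We define three events, each failing with probability at most $\tau/3$, and show that together they exclude success at both levels.

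*First event.* Apply (4) with $K=6MN$, taking $W_i=k^\mu(X_i,\cdot)$ if $X_i$ came from the component $\mu$, and $W_i=0$ otherwise. Here $m/K=\xi^{-2}/(6M)$ and $K\le6M\xi^{-\gamma}$, so the failure probability is at most $\tau/3$. Outside it,
$$
\frac1m\sum_iu(X_i)^2\ge\frac34\int u^2d\mu-\frac14\|u\|_\mu^2
$$
for all $u\in\mathcal H$. Hence
$$
\|u\|_\mu^2\le2\Big(\|u\|_{\mathcal H}^2+\frac1m\sum_iu(X_i)^2\Big)\qquad\text{for all }u\in\mathcal H.\tag{11}
$$

*Second event.* Let $\Xi=m^{-1}\sum_i(Y_i^{s'}-Y_i^s)\,k^\mu(X_i,\cdot)$. Its mean is $(s'-s)\int f(x)k^\mu(x,\cdot)\,dP_X(x)$. We bound the norm of the mean component by component, using (6) and (9).

- The component $\nu$ contributes zero, because $f$ vanishes on the surface.
- The component $\mu$ contributes at most $\|f\|_{L^2(\mu)}\le Cr^{\beta+d/2}$, by Cauchy–Schwarz.
- The atoms contribute $\lesssim r^\beta N^{-1/2}\le r^{\beta+d/2}$.

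The variance of $\Xi$ is $\lesssim(N/m)\int|f|\,dP_X\lesssim\xi^2r^{\beta+d}\le r^{2\beta+d}$. By Markov's inequality, with probability at least $1-\tau/3$,
$$
\|\Xi\|_\mu\lesssim r^{\beta+d/2}=A\,r^{1+d/2}.\tag{12}
$$

*Third event.* Let $I$ index the examples drawn from $\nu$, and write them as $X_i=(y_i,\delta\psi(y_i))$. With $\kappa_d$ the volume of the unit ball of $\mathbb R^{d-1}$, set
$$
L=\frac{8\kappa_d}{m\delta}\sum_{i\in I}p(\psi(y_i))\,\Phi(X_i).
$$
This has mean $\Lambda^\psi\Phi$ and variance $\lesssim N/(m\delta^2)\le\delta^{-2}$. Since $r^{1+d/2}/\delta=1/R$, Markov's inequality and (7) give, with probability at least $1-\tau/3$,
$$
r^{1+d/2}\,\|L-\Lambda_\ell\Phi\|_\mu\lesssim1/R.\tag{13}
$$

Suppose now that (11)–(13) hold and that the machine succeeds at both levels. Let $v$ be the solution at level $s'$ minus the solution at level $s$.

*The average slope of $v$ is small.* Take $u=v$ in (3). The right side equals $\langle\Xi,v\rangle_\mu$. Using $c_i\ge9/100$, (11) and (12), we get
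$$
\|v\|_\mu+\Big(\frac1m\sum_iv(X_i)^2\Big)^{1/2}\lesssim A\,r^{1+d/2}.\tag{14}
$$
We have $\langle v,\Phi(x)\rangle_\mu=\mathbf 1_B(x)v(x)$. The bound on the second term of (14) and Cauchy–Schwarz thus yield $|\langle v,L\rangle_\mu|\lesssim Ar^{1+d/2}/\delta=A/R$. Combining this with (13) and the bound on the first term of (14),
$$
|\Lambda_\ell(\mathbf 1_Bv)|=|\langle v,\Lambda_\ell\Phi\rangle_\mu|\lesssim A/R.\tag{15}
$$

*Success forces the average slope of $v$ to be large.* The map $\sigma^{-1}$ is the identity for KRR. For KLR it is smooth on $[\frac1{10},\frac9{10}]$. Let $c_\sigma\in\{1,4\}$ be its derivative at $\frac12$. On the support of $\nu'$ we have $\eta_0=\frac12$ and $|f|\le\xi$. Success at both levels therefore gives
$$
\|v-c_\sigma(s'-s)f\|_{L^1(\nu')}\le C(\epsilon+\xi^2)\le C\epsilon .
$$
By the definitions of $\Lambda_\ell$ and $\nu'$, every bounded measurable $u$ satisfies $|\Lambda_\ell(\mathbf 1_Bu)|\le C\|u\|_{L^1(\nu')}/\ell$. Also $\epsilon/\ell=A/R$. Hence
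$$
|\Lambda_\ell(\mathbf 1_Bv)|\ge\frac{|\Lambda_\ell(\mathbf 1_Bf)|}{4M}-\frac{CA}R.\tag{16}
$$

Let $G(t)$ be $r^{1-d}$ times the volume of the slice $\{y:(y,t)\in B\}$. Since $|t_0|\le r/4$, we have $G(0)\ge c$, and $|G(t)-G(0)|\le C\ell/r$ for $|t|\le\ell$. On $B$ we have $f=c_0A(t-\delta\psi(y))$. Using $\mathbb E[p(Z)Z]=1$ and (6),
$$
\Lambda_\ell(\mathbf 1_Bf)=c_0A\Big(\mathbb E[p(Z)Z\,G(\ell Z)]+O(\delta/\ell)\Big)
=c_0A\Big(G(0)+O(\ell/r+\delta/\ell)\Big)\ge cA .
$$
Now (15) and (16) imply $R\lesssim1$, which is false when $C_1$ is large. This completes the step.

**Step 7: conclusion.** Take a union bound over Steps 5 and 6. With probability at least $1-M(4M)^2\tau=3/4$, no loose machine succeeds at any level, and each tight machine succeeds at no more than one level. On that event, at most $M$ of the $4M$ levels have a successful machine.

The expected fraction of levels with a successful machine is thus at most $1/2$. So there is a level $s$ at which, with probability at least $1/2$, no machine succeeds. Take $\eta_P=\eta_s$. ∎

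### A.4 Proof of Proposition 3

Let $\mathcal R$ be the space of polynomials of degree less than $q=\lceil\beta\rceil$ in each variable. Interpolation from $\mathcal R$ on an interior tensor grid of $q^d$ points of the unit cube is uniquely solvable. By continuity, there are small disjoint subcubes around the grid points such that interpolation at any choice of one point from each subcube is uniquely solvable, with operator norm at most $C$.

Partition $\mathcal X$ into cells of side $h$, where $1/h$ is an integer, and place rescaled copies of the subcubes in every cell. Suppose $mh^d\ge C\log m$. By **(D)** and a Chernoff bound, with probability at least $1-1/m$ every subcube contains at least $J=\lceil cmh^d\rceil$ examples. Condition on features with this property.

**(a)** In each cell, and for each $i\le J$, interpolate the labels of the $i$th examples of the subcubes. Let $\widehat\eta$ be the average of these $J$ polynomials.

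Interpolation reproduces the Taylor polynomial of $\eta_P$, so the bias is at most $Ch^\beta$. Apply Hoeffding's inequality to the $q^d$ rescaled coefficients in each of the at most $m$ cells. It bounds the stochastic error uniformly by $C(\log m/J)^{1/2}$, with probability at least $1-1/m$. Take $h\asymp(\log m/m)^{1/(2\beta+d)}$.

**(b)** Let $k(x,x')=m^2$ if $x$ and $x'$ lie in the same cell, and $k(x,x')=0$ otherwise. Consider a cell with $n$ examples and mean label $\bar Y$. The fitted constant $u$ satisfies $\sigma(u)-\bar Y=-u/(mn)$. Comparing the objective with its value at zero gives $u^2\le2mn$.

Thus $\widehat\eta$ is within $(2/m)^{1/2}$ of the histogram estimate. The latter has bias at most $Ch^{\min\{\beta,1\}}$, and its stochastic error is bounded as in (a). Balancing the two gives the claim.

**(c)** Fix $a\in(d/2,\beta)$. On the unit cube, $C^\beta$ embeds in the Sobolev space $H^a$, which embeds in the continuous functions. For a function $u$ on a cell, rescale the cell to the unit cube and define
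$$
\|u\|_{\mathcal H}^2=\min\Big\{m^{-1}\|\pi\|_{L^2}^2+h^d\|w\|_{H^a}^2:\ u=\pi+w,\ \pi\in\mathcal R,\ w\in H^a\Big\}.
$$
Let the RKHS be the direct sum of these spaces. Problem (1) then decouples, and we work in one cell. Taylor's theorem gives $\|\eta_P\|_{\mathcal H}^2\le C(m^{-1}+h^{d+2\beta})$ there.

Write $\|u\|_*^2=\|u\|_{\mathcal H}^2+m^{-1}\sum u(X_i)^2$, with the sum over the examples in the cell. Let $u=\pi+w$ be the optimal decomposition. Then $\|w\|_\infty^2\le Ch^{-d}\|u\|_{\mathcal H}^2$. Averaging the interpolation bound over the $J$ sets of points gives
$$
\|\pi\|_\infty^2\le\frac CJ\sum u(X_i)^2+C\|w\|_\infty^2 .
$$
Hence $\|u\|_\infty^2\le Ch^{-d}\|u\|_*^2$. Equivalently, the reproducing kernel $k_*$ of $\|\cdot\|_*$ satisfies $k_*(x,x)\le Ch^{-d}$.

The KRR output is $\widehat\eta=m^{-1}\sum Y_ik_*(X_i,\cdot)$. Its conditional variance at $x$ is at most
$$
m^{-2}\sum k_*(x,X_i)^2\le k_*(x,x)/m .
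$$
Its conditional bias $e$ satisfies $\langle e,u\rangle_*=-\langle\eta_P,u\rangle_{\mathcal H}$ for all $u$, so $\|e\|_*\le\|\eta_P\|_{\mathcal H}$. The conditional mean squared error at every $x$ is therefore at most $C(h^{2\beta}+1/(mh^d))$. Take $h\asymp m^{-1/(2\beta+d)}$, integrate against $Q_X$, and apply Markov's inequality. ∎

### A.5 Proof of Theorem 4

No bound in Appendix A.3 depends on the choice of $\mu_0$ or $\eta_0$. We use this freedom to add reference points, which convert correct ordering into numerical accuracy.

Let $T=\lceil CR\rceil$. Choose $T$ sites in $[0,\frac18]^d$ that are centers of disjoint balls of radius $c/T$, all disjoint from $2B$. Let $\mu_0$ be uniform on the sites. Carry out Steps 2–4 up to the choice of $\eta_0$. Each site has $P_X$-mass at least $1/(8T)$.

Consider the values $\frac12+sf(x)$, as $s$ ranges over the levels and $x$ over the support of $Q_X$. By (9), they lie in $[\frac12-R\epsilon,\frac12+R\epsilon]$, apart from at most $4M^2$ values attained at the points $x_j$. Let $E$ be the set of multiples of $\epsilon/4$ lying within $\epsilon/2$ of one of these values. Then $|E|+M\le T$, and every element of $E$ is within $2r^\beta$ of $\frac12$.

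Assign the elements of $E$ to distinct sites whose balls contain none of the $x_j$. Let $\eta_0$ be $\frac12$ plus smooth bumps supported in those balls, taking the assigned values at the sites. By (6),
$$
\|\eta_0-\tfrac12\|_{C^\beta}\le C(rT)^\beta\le\tfrac18 .
$$
Moreover $\eta_0=\frac12$ on $2B$ and on the support of $Q_X$. Let $P$ be the source given by Step 7.

Suppose an output satisfies
$$
\|\widehat\eta-\eta_P\|_{L^1(P_X)}+\mathrm{Reg}(\widehat\eta)<\frac\epsilon{16T}.\tag{17}
$$
Then $|\widehat\eta-\eta_P|\le\epsilon/2$ at every site.

Furthermore, $\eta_P(x)\ge\eta_P(x')+\epsilon/4$ implies $\widehat\eta(x)>\widehat\eta(x')$. Otherwise, for the target marginal uniform on $\{x,x'\}$, we would have $\widehat g(x)\le\frac12$, and the regret would be at least $\epsilon/16$.

For each $x$ in the support of $Q_X$, there are sites $z_-$ and $z_+$ such that
$$
\eta_P(x)-\eta_P(z_-)\in[\epsilon/4,\epsilon/2],\qquad \eta_P(z_+)-\eta_P(x)\in[\epsilon/4,\epsilon/2].
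$$
Hence $\widehat\eta(z_-)<\widehat\eta(x)<\widehat\eta(z_+)$, and so $|\widehat\eta(x)-\eta_P(x)|\le\epsilon$.

An unsaturated output satisfying (17) therefore succeeds in the sense of Step 4. With probability at least $1/2$, no machine succeeds. Since $\epsilon/(16T)\ge(2M)^{-C}m^{-1/(2+\gamma)}$, the theorem follows. ∎
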